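# How many good variables does pre-conditioning find?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression problems in which the response and a large group of predictors share a latent factor, and ask how many members of the group are found by forward stepwise selection and by the LASSO. Simulations of Paul, Bair, Hastie and Tibshirani show that this count rises sharply when the response is replaced by its supervised principal components prediction. We determine the count for all four procedures, with exact leading constants. With $n$ observations and the raw response, forward selection stalls at order $\sqrt{n/\log n}$ good variables and the LASSO at order $\sqrt{n\log n}$. After pre-conditioning, forward selection finds the whole group or order $n/\log n$ of its members before making a mistake. The pre-conditioned LASSO makes no mistake at any penalty, and ends with the whole group or with $n$ of its members.

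## 1 Introduction

This paper concerns variable selection when $k$ of the $p$ features are noisy measurements of one latent variable that also drives the response. The genes of a pathway are the standard example. We call these $k$ features *good* and the others *null*.

For such problems Paul et al. (2008) proposed *pre-conditioning*. The response is first predicted by supervised principal components (SPC; Bair et al. 2006). Forward stepwise selection (FS) or the LASSO (Tibshirani 1996) is then applied to the prediction. Their simulations measure success by the number of good variables among those selected first. Their theory concerns a different matter, exact recovery by the LASSO when $k=o(\sqrt n)$ and the population eigenvalues are bounded. It does not treat FS.

Wauthier et al. (2013) gave a framework for comparing pre-conditioned LASSO algorithms on support recovery. Jia and Rohe (2015) obtained sign consistency by transforming both design and response. Kneip and Sarda (2011) and Fan et al. (2020) studied selection of a sparse model after adjusting for common factors. Zou and Hastie (2005) made the often quoted observation that the LASSO tends to take one variable from a highly correlated group.

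The published sharp counts that we know of require weakly dependent designs. For independent Gaussian predictors, Wainwright (2009) and Fletcher and Rangan (2012) obtained the recovery threshold $n/(2\log p)$ for the LASSO and for orthogonal matching pursuit. Su et al. (2017) derived the trade-off between true and false selections on the LASSO path. Su (2018) located the first false selection, with the same answer for FS and the LASSO. Celentano et al. (2023) allow correlated predictors, but with a well-conditioned covariance matrix.

We obtain the counts in the latent variable model, where the leading eigenvalue grows like $k$. Table 1 summarizes them for $k\gg\sqrt n$. Pre-conditioning improves both procedures by a power of $n$. On the raw response, unlike the independent case, the two procedures differ by a factor of order $\log n$.

| | Raw response | Pre-conditioned, $k\ll n$ | Pre-conditioned, $k\gg n$ |
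|---|---|---|---|
| FS | $\dfrac{\sqrt n}{a\sigma\sqrt{2\log(p/M)}}$ | $k$ | $\dfrac{n\,[-\log(1-\rho)-\rho]}{\log(k/n)}$ |
| LASSO | $\dfrac{\sqrt{2n\log(k/\sqrt n)}}{a\sigma}$ | $k$ | $n$ |

*Table 1. The first column gives the level at which the number of good variables stalls as the model size $M$ grows. The others give the number selected with no null variable. Here $a$ is the loading, $\sigma$ is the noise level of the response, and $\rho^2=\log(k/n)/\log p$.*

Section 2 describes the procedures and an example. Section 3 gives the assumptions and results, and Section 4 lists some questions left open. All proofs are in the Appendix.

## 2 Pre-conditioning

Let $\mathbf X$ be the $n\times p$ feature matrix, with columns $X_j$, and let $Y$ be the response. At each step FS enters the column giving the smallest residual sum of squares. The LASSO estimate is
$$\hat\theta(\mu)=\arg\min_\theta\ \frac1{2n}\|Y-\mathbf X\theta\|^2+\mu\|\theta\|_1 .$$
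We fit no intercept and do not rescale the columns. The procedures SPC/FS and SPC/LASSO are as follows.

**Step 1.** Keep the features whose absolute sample correlation with $Y$ exceeds $\tau$.

**Step 2.** Let $\widetilde Y$ be the projection of $Y$ on the leading left singular vector of these features.

**Step 3.** Apply FS or the LASSO to $(\mathbf X,\widetilde Y)$, with all $p$ features available.

The same observations are used in every step.

### 2.1 Example: latent variable model

Let $\mathcal A$ be the set of $k$ good features and $\mathcal N$ its complement. We take
$$Y=v+\sigma Z,\qquad X_j=av+E_j\quad(j\in\mathcal A),\qquad X_j=E_j\quad(j\in\mathcal N),\tag{1}$$
where $v,Z,E_1,\dots,E_p$ are independent $N_n(0,I)$ vectors. The population regression coefficient is $a/(1+a^2k)$ on $\mathcal A$ and zero elsewhere.

Up to scale, this is Example 1 of Paul et al. (2008). With $n=k=20$ and $p=500$ they report the following mean numbers of good variables.

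| | FS | LASSO | SPC/FS | SPC/LASSO |
|---|---|---|---|---|
| Among the first 10 | 1.12 | 3.17 | 2.86 | 7.75 |
| Among the first 20 | 1.58 | 3.29 | 3.12 | 9.71 |

This sample is too small for asymptotic constants to be accurate, but the stall is already visible. Doubling the size of the raw LASSO model adds only 0.12 good variables.

### 2.2 A heuristic calculation

To fit $v$, the coefficients of the selected good variables must add up to about $1/a$. These variables are chosen because their errors $E_j$ happen to correlate with $Z$, and this chance correlation fixes the size of their coefficients.

A variable that competes successfully with the nulls in FS has a coefficient of about $\sigma\sqrt{2\log(p/M)/n}$. The LASSO keeps only the excess over a threshold of $t$ standard errors, and a Gaussian excess has mean about $1/t$. Its coefficients therefore average $\sigma/(t\sqrt n)$, where $t^2\approx2\log(k/\sqrt n)$. Dividing $1/a$ by these two sizes gives the first column of Table 1. Pre-conditioning removes $Z$, so that the same total can be spread over many more variables.

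## 3 Asymptotic analysis

### 3.1 Assumptions

We let $n\to\infty$ in model (1), and assume the following throughout.

**A1.** The constants $a>0$ and $\sigma>0$ are fixed.

**A2.** $\log k/\log n\to\kappa>1/2$.

**A3.** $\log p/\log n\to\gamma$, where $\kappa+1/2<\gamma<\infty$.

**A4.** The threshold $\tau$ is fixed, with $0<\tau<a/\sqrt{(1+a^2)(1+\sigma^2)}$.

Condition A2 makes the group larger than the level at which the raw procedures stall. Condition A3 ensures that $n$ features drawn at random contain $o(\sqrt n)$ good ones. Under A4, Step 1 identifies $\mathcal A$, as it does in the theory of Paul et al. (2008). The results thus describe what the selection procedures return, and are not limits on all methods.

We write "w.h.p." for "with probability tending to one". Since $\mathbf X$ has a density, almost surely the LASSO solution is unique for every response and every $\mu>0$, has at most $n$ nonzero entries, and is continuous and piecewise linear in $\mu$ (Tibshirani 2013).

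### 3.2 Selection from the raw response

Let $M(\mu)$ be the number of nonzero entries of $\hat\theta(\mu)$, and $G(\mu)$ the number of these in $\mathcal A$. Fix any $\omega$ with $1/2<\omega<\min(\kappa,1)$, and put
$$\mu_\omega=\sigma\sqrt{\frac{2(\gamma-\omega)\log n}{n}},\qquad m_*=\frac{\sqrt{2n\log(k/\sqrt n)}}{a\sigma}.$$

**Theorem 1:** *Uniformly over $\mu\ge\mu_\omega$,*
$$G(\mu)=m_*\left[\frac{\sigma\,(a-\mu)_+}{\sqrt{a^2\sigma^2+\mu^2}}+o_P(1)\right]\quad\text{and}\quad G(\mu)=\min\{M(\mu),m_*\}+o_P(m_*).$$
*Moreover, $M(\mu_\omega)=n^{\omega+o_P(1)}$.*

So the model can grow by a power of $n$ while the number of good variables stays at $m_*$. For somewhat larger $p$, no smaller penalty improves this order, even one that nearly interpolates.

**Theorem 2:** *If $\gamma>\kappa+3/2$, then $\sup_{\mu>0}\mathbb E\,G(\mu)=O(\sqrt{n\log n})$.*

**Theorem 3:** *Uniformly over $1\le M\le n^\omega$, the number of good variables among the first $M$ entered by FS is*
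$$(1+o_P(1))\min\left\{M,\ \frac{\sqrt n}{a\sigma\sqrt{2\log(p/M)}}\right\}.$$

To first order the LASSO count does not depend on $p$, and the FS count does not depend on $k$.

### 3.3 Effect of pre-conditioning

**Theorem 4:** *Let $\kappa\ne1$. W.h.p., SPC/LASSO selects no null variable at any $\mu>0$, and selects exactly $\min(k,n)$ good variables for all sufficiently small $\mu$.*

No LASSO solution can contain more good variables than this, so no other pre-conditioner can do better.

**Theorem 5:** *If $\kappa<1$, then w.h.p. the first $k$ steps of SPC/FS enter exactly $\mathcal A$. If $\kappa>1$, the first null variable is entered at step*
$$(1+o_P(1))\,\frac{n}{\log(k/n)}\left[\log\frac1{1-\rho}-\rho\right],\qquad \rho=\sqrt{\frac{\kappa-1}{\gamma}}.$$

As $\kappa\downarrow1$, this expression reduces to the familiar $n/(2\log p)$.

### 3.4 Auxiliary results

The proofs rest on four facts about Gaussian matrices. Write $L=\log n$, $\mathbf E=[E_1,\dots,E_p]$ and $\mathbf W=[v,Z,\mathbf E]$, and let $\bar\Phi$ be the standard normal tail. The positive constants $c,C$ may change from line to line.

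**Lemma 1:** *Put $\delta_s=C\sqrt{sL/n}$. W.h.p., for all $s\le n/L$ and all $x,x'$ supported in a common set of size $s$,*
$$|n^{-1}\langle\mathbf Wx,\mathbf Wx'\rangle-\langle x,x'\rangle|\le\delta_s\|x\|\|x'\|.$$

Call $g\in\mathbb R^d$, $d\le p$, *regular* if $\|g\|_\infty\le C\sqrt L$ and, for both signs and all real $t$,
$$\#\{j:\pm g_j>t\}=(1+O(1/L))\,d\,\bar\Phi(t)+O(L^3).$$

**Lemma 2:** *W.h.p., all members of a given family of polynomially many standard Gaussian vectors are regular. So is every vector within $\ell_\infty$ distance $1/n$ of a member.*

**Lemma 3:** *Let $J$ be a fixed set of $n^{\alpha+o(1)}$ indices, where $\alpha>1$, and let $0<\epsilon<1$. With probability $1-O(e^{-n})$, every unit vector $w$ satisfies $E_j^Tw\ge(1-\epsilon)\sqrt{2(\alpha-1)L}$ for more than $n$ indices $j\in J$.*

**Lemma 4:** *Run FS on $Y$. Let $w_M$ be a vector determined by $v$, $Z$ and the first $M$ selected indices and columns. W.h.p., $|E_j^Tw_M|\le C\sqrt L\|w_M\|$ for all $M<n$ and all $j$ not among those indices.*

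## 4 Further topics

Theorem 4 can fail when $\kappa=1$, as a remark after its proof shows. We have not determined the width of this critical window. Theorem 2 treats nonrandom penalties and does not give a sharp constant. Unequal loadings, several factors and standardized columns for the LASSO also remain to be studied.

## Appendix

Error terms below are uniform in $\mu$ or $M$, on events of probability tending to one. Notation introduced within a proof is local to it, unless stated otherwise.

### Proofs of the lemmas

Lemma 1 is the restricted isometry property (Candès and Tao 2005). The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. Take $t=C\sqrt{sL}$ and sum over the sets of columns.

For Lemma 2, Bernstein's inequality gives each count with failure probability $O(e^{-cL^2})$. Apply it on a grid of mesh $1/n$ in $|t|\le C\sqrt L$, and use
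$$\bar\Phi(t-y)\le e^{Cy\sqrt L}\,\bar\Phi(t)\qquad(t\le C\sqrt L,\ 0\le y\le C).\tag{2}$$
We note two consequences of regularity. Integrating the counts gives, as $t\to\infty$,
$$\textstyle\sum_j(g_j-t)_+=(1+o(1))\,d\,\bar\Phi(t)/t+O(L^4).\tag{3}$$
Also, for $n^c\le m\le dn^{-c}$, the $m$th largest entry and the mean of the $m$ largest entries are both $(1+o(1))\sqrt{2\log(d/m)}$.

For Lemma 3, fix $w$ and replace $\epsilon$ by $\epsilon/2$. The count is binomial with mean at least $n^{1+c}$, so it exceeds $n$ except with probability $\exp(-n^{1+c}/8)$. Sum over a $1/n$-net of the sphere with at most $(3n)^n$ points, and use $\max_j\|E_j\|\le3\sqrt n$.

For Lemma 4, run FS with column $j$ deleted. The vector $w_M$ of that run is independent of $E_j$, and it equals the actual one until $j$ is entered. Apply a Gaussian tail bound and sum over $j$ and $M$. ∎

### Proof of Theorem 1

Fix $\omega'\in(\omega,\min(\kappa,1))$, and put $N=\lfloor n^{\omega'}\rfloor$ and $\delta=\delta_{5N}\le n^{-c}$. Write $\theta=\hat\theta(\mu)$ and
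$$T=\sum_{j\in\mathcal A}\theta_j,\qquad \eta=1-aT,\qquad u=\eta v+\sigma Z,\qquad \sigma_\eta=\sqrt{\sigma^2+\eta^2}.$$
The residual is $r=u-\mathbf E\theta$. Put $b=av^Tr/n$, $x=\mathbf E^Tu/n$ and $e=(I-\mathbf E^T\mathbf E/n)\theta$. With $\mathcal S_\mu$ denoting soft thresholding, the optimality conditions are
$$\theta_j=\mathcal S_\mu\big(b\,1_{\mathcal A}(j)+x_j+e_j\big).\tag{4}$$
Call $j$ *tight* if $|X_j^Tr|=n\mu$. Equivalently, the argument in (4) has modulus at least $\mu$.

We shall compare this problem with one that does not involve $\mathbf E_{\mathcal A}$. Regard $\eta$ for the moment as a free parameter, and let
$$\mathcal D=\{(\eta,\mu):|\eta|\le2,\ \ \mu\sqrt n/\sigma_\eta\ge\sqrt{2(\gamma-\omega)L}-1\}.$$
For $(\eta,\mu)\in\mathcal D$, let $\theta^0$ and $r^0$ be the solution and residual of the LASSO of $u$ on $\mathbf E_{\mathcal N}$. Then $r^0$ is the projection of $u$ on $\{w:\|\mathbf E_{\mathcal N}^Tw\|_\infty\le n\mu\}$. It is therefore Lipschitz on $\mathcal D$ with a polynomial constant, and it equals $u$ for $\mu\ge1$.

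Apply Lemma 2 on a polynomial grid. W.h.p., throughout $\mathcal D$, the vectors $\mathbf E_{\mathcal A}^Tu/\|u\|$ and $\mathbf E_{\mathcal N}^Tu/\|u\|$ are regular, and so is $g=\mathbf E_{\mathcal A}^Tr^0/\|r^0\|$ whenever $\|r^0\|\ge1$. In particular, on $\mathcal D$,
$$\|x\|_\infty\le C\sqrt{L/n},\qquad \|(|x|-\mu)_+\|^2\le n^{\omega-1+o(1)}.\tag{5}$$

**Step 1: sparsity.** Suppose that $\mu\ge\mu_\omega$ and that $\theta$ has at most $N$ nonzero entries. Since $\|r\|\le\|Y\|$, Lemma 1 gives
$$\eta^2+\|\theta\|^2\le1+O(\delta),\qquad b=a\eta+O(\delta),\qquad \|e_J\|\le\delta\|\theta\|\quad(|J|\le2N).$$
Average the inequalities $|X_j^Tr|\le n\mu$ over a set $J_0$ of $\lfloor\sqrt n\rfloor$ good variables. This gives $|b|\le\mu+O(n^{-1/4})$, and so
$$a|\eta|\le\mu+n^{-c}.\tag{6}$$
Hence $(\eta,\mu)\in\mathcal D$. Indeed, this is clear if $\mu\ge L/\sqrt n$, and otherwise $\sigma_\eta=\sigma+O(n^{-c})$.

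Compare the LASSO criterion at $\theta$ with its value at the vector that spreads $T$ evenly over $J_0$. The two vectors have the same $\eta$, so
$$\frac{\|\mathbf E\theta\|^2}{2n}\le x^T\theta-\mu(\|\theta\|_1-|T|)+C\sqrt{L/n}.$$
With $\ell=\min(\mu,\|x\|_\infty)$ we have $x^T\theta\le\ell\|\theta\|_1+\|(|x|-\mu)_+\|\,\|\theta\|$. Since $\|\theta\|_1\ge|T|$ and $T$ is bounded, it follows that
$$\|\theta\|^2\le C\|(|x|-\mu)_+\|^2+C\sqrt{L/n}\le n^{\omega-1+o(1)}.\tag{7}$$

At most $n\|\theta\|^2$ indices have $|\theta_j|>n^{-1/2}$, and at most $n\delta^2\|\theta\|^2$ have $|e_j|>n^{-1/2}$. By (4), at most $n^{\omega+o(1)}$ indices have $|b1_{\mathcal A}(j)+x_j|>\mu+2n^{-1/2}$. By regularity and (2), the same bound holds at the threshold $\mu-2n^{-1/2}$. Thus at most $n^{\omega+o(1)}<N$ indices are tight.

By continuity, only these indices can be selected at nearby penalties. So the set of $\mu\ge\mu_\omega$ with $M(\mu)\le N$ is relatively open. It is also closed and contains all large $\mu$, so it is the whole range.

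The same argument applies to $\theta^0$, with $b=T=0$ and with $\mu$ decreasing at fixed $\eta$. Thus $\theta^0$ has at most $N$ nonzero entries and satisfies (7). Consequently $\|r^0\|=(1+o(1))\sigma_\eta\sqrt n$.

We record two further consequences. At $\mu=\mu_\omega$ there are $n^{\omega+o(1)}$ nulls with $|x_j|>\mu+n^{-1/2}$, and all but $n\delta^2\|\theta\|^2$ of them are selected. Hence $M(\mu_\omega)=n^{\omega+o(1)}$. For $\mu\ge L/\sqrt n$, (7) gives $\|\theta\|^2\le C\sqrt{L/n}$, and a selected null must have $|e_j|>n^{-1/2}$. Hence
$$M(\mu)-G(\mu)=o(\sqrt n)\qquad(\mu\ge L/\sqrt n).\tag{8}$$

**Step 2: removing the nulls.** Put $D=\theta_{\mathcal N}-\theta^0$, so that $r=r^0-\mathbf E_{\mathcal A}\theta_{\mathcal A}-\mathbf E_{\mathcal N}D$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives $\langle\mathbf E_{\mathcal N}D,r-r^0\rangle\ge0$. By Lemma 1,
$$\|\mathbf E_{\mathcal N}D\|^2\le|\langle\mathbf E_{\mathcal N}D,\mathbf E_{\mathcal A}\theta_{\mathcal A}\rangle|\le n\delta\|D\|\|\theta_{\mathcal A}\|,$$
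so $\|D\|\le2\delta\|\theta_{\mathcal A}\|$. With $h=\|r^0\|/n$, the optimality conditions on $\mathcal A$ become
$$\theta_j=\mathcal S_\mu(b+hg_j+e^0_j),\qquad \|e^0_J\|\le2\delta\|\theta_{\mathcal A}\|\quad(J\subset\mathcal A,\ |J|\le2N).\tag{9}$$
The error now depends only on the good coefficients.

**Step 3: counting.** Let $t=(\mu-|b|)/h$. The counting argument of Step 1, applied to (9), gives $k\bar\Phi(t)\le n^{\omega+o(1)}$. Since $\omega<\kappa$, we have $t\ge c\sqrt L$.

For the sign opposite to that of $b$, the threshold is at least $\mu/h$. By A3 there is a fixed $\epsilon\in(0,1/2)$ with
$$k\bar\Phi(\mu/h-1)\le n^{\kappa-\gamma+\omega+o(1)}\le n^{1/2-\epsilon}.$$
Put $m=k\bar\Phi(t)+n^{1/2-\epsilon}$. The vector $\theta^*=\mathcal S_\mu(b+hg)$ has $O(m)$ nonzero entries, each $O(h\sqrt L)$. By (9), $\|\theta_{\mathcal A}-\theta^*\|\le2\delta\|\theta_{\mathcal A}\|$, so $\|\theta_{\mathcal A}\|\le Ch\sqrt{mL}$.

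It follows that only $O(\delta^2mL^3)=o(m)$ good indices have $|e_j^0|>h/L$. By (2), moving $t$ by $1/L$ changes the count by $o(m)$. Thus $G(\mu)=O(m)$ and
$$G(\mu)=(1+o(1))\,k\bar\Phi(t)+o(\sqrt n).\tag{10}$$
Also $\|\theta_{\mathcal A}-\theta^*\|_1=O(\delta hm\sqrt L)$, and either $t\le C\sqrt L$ or $k\bar\Phi(t)\le1$. Hence (3) gives
$$T=(1+o(1))\,\mathrm{sign}(b)\,hk\bar\Phi(t)/t+o(1).\tag{11}$$

Recall that $h=(1+o(1))\sigma_\eta/\sqrt n$, that $T$ is bounded, and that $T\ge-o(1)$. It is enough to consider two cases along subsequences.

If $T$ stays above a positive constant, then (11) forces $b>0$ and $t=(1+o(1))\sqrt{2\log(k/\sqrt n)}$. In this case $a\eta=b+o(1)=\mu+o(1)$. If $T\to0$, then (10) and (11) give $G(\mu)=o(m_*)$. In this case $\eta\to1$, and (6) gives $\mu\ge a-o(1)$.

In both cases
$$\eta=\min(\mu/a,1)+o(1),\qquad G(\mu)=m_*\big[\sigma(1-\eta)/\sigma_\eta+o(1)\big].$$
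This is the first formula of the theorem. It shows that $G(\mu)\le(1+o(1))m_*$, with equality for $\mu\le L/\sqrt n$. Together with (8), this gives the second formula. ∎

### Proof of Theorem 2

Put $\lambda=n\mu$, $\theta=\hat\theta(\mu)$ and $s=(nL)^{-1/2}$. We show that few good coefficients exceed $s$, and that in expectation a fixed fraction of the nonzero ones do. No constant depends on $\lambda$.

**Step 1: a bound on $\|\theta_{\mathcal A}\|_1$.** The statements in this step fail with probability $O(n^{-1/2})$. The function
$$\mathcal L(u)=\min_\zeta\ \tfrac12\|u-\mathbf E_{\mathcal N}\zeta\|^2+\lambda\|\zeta\|_1$$
is convex. Its gradient $R(u)$ is the projection of $u$ on $K=\{w:\|\mathbf E_{\mathcal N}^Tw\|_\infty\le\lambda\}$. By Lemma 3, every $w\in K$ satisfies
$$\|w\|\le\frac{\lambda}{(1-\epsilon)\sqrt{2(\gamma-1)L}}.\tag{12}$$
If $u$ is independent of $\mathbf E_{\mathcal N}$, then $K$ contains $qu$, where $q=\min\{1,\lambda/(C\sqrt L\|u\|)\}$. Thus $\|u-R(u)\|\le(1-q)\|u\|$, while $\|R(u)\|\le Cq\|u\|$ by (12). Therefore
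$$2u^TR(u)\ge q\|u\|^2\ge c\|u\|\,\|R(u)\|.\tag{13}$$

Let $\bar X$ be the mean of the good columns, and put $u_T=Y-T\bar X$. For fixed $T$, the vector $\bar X$ equals $\beta_Tu_T$ plus Gaussian noise that has bounded variance and is independent of $(u_T,\mathbf E_{\mathcal N})$. Here $\beta_0>c$ and $\beta_{2/a}<-c$. By (13), $\bar X^TR(u_T)$ is positive at $T=0$ and negative at $T=2/a$. Let $T^*$ be its first zero in between, and put $r^*=R(u_{T^*})$.

The vectors $X_j-\bar X$, $j\in\mathcal A$, are independent of $(Y,\bar X,\mathbf E_{\mathcal N})$, and each has covariance at most $I$. Since $\bar X^Tr^*=0$, for small $\epsilon$ we get
$$\|\mathbf X_{\mathcal A}^Tr^*\|_\infty\le(1+\epsilon)\sqrt{(2\kappa+1)L}\,\|r^*\|\le(1-c)\lambda.$$
The last step uses (12) and $\gamma>\kappa+3/2$. Optimality of $\theta$ and convexity of $\mathcal L$ now give
$$\mathcal L(u_{T^*})+\lambda T^*\ \ge\ \mathcal L(Y-\mathbf X_{\mathcal A}\theta_{\mathcal A})+\lambda\|\theta_{\mathcal A}\|_1\ \ge\ \mathcal L(u_{T^*})+c\lambda\|\theta_{\mathcal A}\|_1 .$$
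So $\|\theta_{\mathcal A}\|_1\le C$. On the exceptional event at most $n$ variables are selected. Hence
$$\mathbb E\,\#\{j\in\mathcal A:|\theta_j|>s\}\le C/s+O(\sqrt n).\tag{14}$$

**Step 2: size of a nonzero coefficient.** We use a Gaussian conditioning argument, similar in spirit to those used for the debiased LASSO (Celentano et al. 2023). Fix $j\in\mathcal A$. Let $R_j(u)$ be the residual of the LASSO of $u$ on the other $p-1$ columns, and put
$$t(u)=\frac{\lambda-av^TR_j(u)}{\|R_j(u)\|}.$$
After minimization over the other coordinates, the criterion is convex in $\theta_j$. Its derivative shows that, for $z\ge0$, we have $\theta_j>z$ exactly when $X_j^TR_j(Y-zX_j)>\lambda$. Taking $z=0$ gives $\mathbb P(\theta_j>0)=\mathbb E\,\bar\Phi(t(Y))$.

For $z=s$, put $\sigma_s=\sqrt{\sigma^2+s^2}$ and
$$Z'=(\sigma Z-sE_j)/\sigma_s,\qquad E'=(sZ+\sigma E_j)/\sigma_s .$$
These are independent standard Gaussian vectors. We have $E_j=(\sigma E'-sZ')/\sigma_s$, and $Y'=Y-sX_j$ equals $(1-as)v+\sigma_sZ'$. Integrating over $E'$ and using the Cauchy–Schwarz inequality,
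$$\mathbb P(\theta_j>s)\ \ge\ \mathbb E\,\bar\Phi\Big(\frac{\sigma_s}{\sigma}\,t(Y')+\frac s\sigma\|Z'\|\Big)\ \ge\ c\,\mathbb E\,\bar\Phi(t(Y'))-O(n^{-\kappa-1}).$$
The last step applies (2) on the event $\{\|Z'\|\le2\sqrt n,\ t(Y')\le C\sqrt L\}$.

Condition on $v$ and the other columns. The logarithm of the density ratio of $Y'$ to $Y$, evaluated at $v+\sigma Z$, is at least
$$-C\big(ns^2+s|v^TZ|+s^2\|v\|^2\big).$$
This is bounded below by a constant, outside an event of probability $O(n^{-\kappa-1})$. Therefore
$$\mathbb P(\theta_j>s)\ge c\,\mathbb P(\theta_j>0)-O(n^{-\kappa-1}).$$
Negative coefficients are treated in the same way, using $Y+sX_j$. Sum over $j\in\mathcal A$ and apply (14). ∎

### Proof of Theorem 3

Put $N=\lfloor n^\omega\rfloor$ and
$$t_0(M)=\sqrt{2\log(p/M)},\qquad t_1=\sqrt{(2\kappa-1)L},\qquad f(M)=\frac{\sqrt n}{a\sigma t_0(M)}.$$
The function $f$ is increasing and of order $\sqrt{n/L}$. By A3, $t_0(N)\ge(1+c)t_1$.

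After $M\le N$ steps, let $S$ be the selected set and $m=|S\cap\mathcal A|$. Let $P^\perp$ project on the orthogonal complement of the selected columns, and put $r=P^\perp Y$ and $\delta=\delta_{M+3}$. Lemma 1 gives
$$\|P^\perp v\|^2=\frac{(1+O(\delta))\,n}{1+a^2m},\qquad |Z^TP^\perp v|\le C\delta\sqrt n\,\|P^\perp v\|,\qquad \frac{\|r-\sigma Z\|}{\sqrt n}\le\frac C{\sqrt{m+1}}+C\delta.\tag{15}$$
It also gives $\|P^\perp E_j\|=(1+O(\delta))\sqrt n$ for $j\notin S$, and
$$(1-\delta)\sqrt n\le\|P^\perp X_j\|\le(1+\delta)\sqrt n+a\|P^\perp v\|.$$
FS maximizes $|z_j|$, where $z_j=X_j^Tr/(\sigma\|P^\perp X_j\|)$.

**Step 1: the early steps.** Let $m_1=\lfloor c_1\sqrt{n/L}\rfloor\le f(1)$, with $c_1$ small. If $M=m\le m_1$, then (15) gives $v^Tr\ge cn/(m+1)$. Lemma 4 gives $|E_j^Tr|\le C\sqrt{nL}$ for $j\notin S$. So for small $c_1$ the first $m_1$ entries are good.

For $M\ge m_1/L$ we then have $\|r-\sigma Z\|\le n^{1/2-c}$. By Lemma 4, for $j\notin S$,
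$$z_j=(1+O(n^{-c}))\big(d\,1_{\mathcal A}(j)+g_j\big)+o(1),\qquad d=\frac{av^Tr}{\sigma\|Z\|},\quad g_j=\frac{E_j^TZ}{\|Z\|}.\tag{16}$$
The vectors $g_{\mathcal A}$ and $g_{\mathcal N}$ are regular.

**Step 2: a conserved quantity.** Fix a small $\epsilon>0$. Stop at step $N$, or earlier if $m$ exceeds $(1+2\epsilon)f(N)$. Put $F=\sum_{j\in S\cap\mathcal A}E_j$ and $Q=-F^T(r-\sigma Z)$, and let $\bar g$ be the mean of $g_j$ over $S\cap\mathcal A$. Since $r$ is orthogonal to the selected columns,
$$Q=\sigma\|Z\|\,m\,(d+\bar g).\tag{17}$$
We claim that $Q=(1+o(1))n/a$ from step $m_1/L$ until we stop.

Write $r-\sigma Z=\eta v-\mathbf E\theta$, where $\theta$ is the least squares fit and $\sum_{\mathcal A}\theta_j=(1-\eta)/a$. By (15) and Lemma 1, $\eta^2+\|\theta\|^2\le C(1/m+\delta^2)$. Applying Lemma 1 again,
$$Q/n=1/a+O(m^{-1/2}+\delta+\sqrt m\,\delta^2).$$
This proves the claim for $M\le n^{0.6}$.

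For later steps we bound the increments of $Q$. As long as $0\le Q\le2n/a$, (17) gives $d=O(\sqrt L)$. Entering $j$ replaces $r$ by $r-\beta P^\perp X_j$, where $\beta=O(\sqrt{L/n})$ by (16).

If $j$ is good, we use $P^\perp F=-amP^\perp v$ to write the increment as
$$-E_j^T(r-\sigma Z)+\beta\Big[\|P^\perp E_j\|^2-a^2m\|P^\perp v\|^2-a(m-1)E_j^TP^\perp v\Big].$$
By (15) and Lemma 4, the bracket is $O(n^{1-c})$ and the increment is $O(n^{1/2-c})$. There are $O(\sqrt n)$ good steps, so they contribute $o(n)$.

If $j$ is null, let $U$ be the span of $Y$ and the selected columns, and let $w$ be the component of $F$ orthogonal to $U$. The increment is
$$\beta F^TP^\perp E_j=\beta\,\frac{(F^Tr)(E_j^Tr)}{\|r\|^2}+\beta E_j^Tw.$$
Since $F^Tr=-\sigma\|Z\|md=O(n)$, the first term is $O(L)$. These terms contribute $O(NL)=o(n)$. The second term has modulus at most $n^{0.3}$ by Lemma 4.

The second terms also cancel on average. Fix the first $M+1$ selected indices, the last being the null $j$, and reverse the sign of the component of $E_j$ orthogonal to $U$. This preserves the law of the data, every score used in those $M+1$ steps, and $\beta$. It reverses the sign of $E_j^Tw$.

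So the second terms, replaced by zero when their modulus exceeds $n^{0.3}$, are martingale differences. The filtration is generated by $v$, $Z$ and the selected indices and columns. By Doob's inequality their partial sums are uniformly $O_P(n^{0.3}\sqrt N)=o_P(n)$. Thus $Q$ never leaves $[0,2n/a]$, and the claim follows.

**Step 3: counting.** From step $m_1/L$ on, $m=n^{1/2+o(1)}$, so regularity gives $\bar g\le(1+o(1))t_1$. For small $\epsilon$, (17) and $t_0(N)\ge(1+c)t_1$ then give $0<d\le L^2$.

One of the $m+1$ largest good $g_j$ is unselected, and so is one of the $M+1$ largest null $g_j$. By (16), the winning score has modulus at least
$$\max\{d+t_1,\ t_0(M)\}-o(\sqrt L).\tag{18}$$
Fix $\epsilon'>0$ much smaller than $\epsilon$, and call a good $j$ *exceptional* if $|g_j|>(1+\epsilon')t_1$. There are at most $n^{1/2-c}$ exceptional indices. By (18) and $d>0$, any other good winner has $d+g_j>0$, and hence $g_j\ge t_1-o(\sqrt L)$. So $\bar g=(1+o(1))t_1$ for $M\ge m_1$, and (17) becomes
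$$d+t_1=(1+o(1))\frac{\sqrt n}{a\sigma m}.\tag{19}$$

If $m\ge(1+\epsilon)f(M)$, then (18) and (19) show that a good winner must be exceptional. Hence $m\le(1+\epsilon+o(1))f(M)$ throughout, and we do not stop before step $N$.

Conversely, suppose that $m\le(1-\epsilon)f(M)$ at some step $M\ge m_1$. The same bound on $m$ held at all earlier steps. By (18) and (19), every null entered so far has $|g_j|\ge(1+\epsilon/2)t_0(M)$. There are only $o(M)$ such nulls, so $m=(1-o(1))M$. Now let $\epsilon\to0$. ∎

### Proof of Theorem 4

We first describe $\widetilde Y$. By Lemma 1 and A4, Step 1 of the algorithm keeps exactly $\mathcal A$ w.h.p. We have $\mathbf X_{\mathcal A}=av\mathbf 1^T+\mathbf E_{\mathcal A}$, where $\|\mathbf E_{\mathcal A}\|_{\rm op}=O(\sqrt n+\sqrt k)=o(\sqrt{nk})$. So the leading left singular vector $\hat u$, with a suitable sign, is within $o(1)$ of $v/\|v\|$. Thus $X_j^T\hat u=(1+o(1))a\sqrt n$ uniformly on $\mathcal A$, and $Y^T\hat u>0$.

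Since $\hat u$ is proportional to $\mathbf X_{\mathcal A}\mathbf X_{\mathcal A}^T\hat u$, the vector $\widetilde Y$ is a positive multiple of
$$y=\mathbf X_{\mathcal A}\pi=v+\mathbf E_{\mathcal A}\pi,\qquad \sum_j\pi_j=\frac1a,\qquad \pi_j=\frac{1+o(1)}{ak}.\tag{20}$$
Rescaling the response does not change the sequence of selected models. We therefore use $y$ here and in the next proof. It depends only on $\mathbf X_{\mathcal A}$.

Following the primal–dual method of Wainwright (2009), we solve the LASSO on $\mathcal A$ alone and then check the nulls. Let $K=\{w:\|\mathbf X_{\mathcal A}^Tw\|_\infty\le1\}$, and let $w(x)$ be the projection of $xy$ on $K$. The restricted residual at $\mu=1/(nx)$ is $w(x)/x$. So no null is ever selected if $|E_j^Tw(x)|<1$ for all $j\in\mathcal N$ and all $x>0$.

For $w=w(x)$ and $w'\in K$, the projection inequality gives $\langle w,w'-w\rangle\ge x\langle y,w'-w\rangle$. Therefore
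$$\langle y,w'\rangle\ge\langle y,w\rangle\quad\Longrightarrow\quad\|w'-w\|^2\le\|w'\|^2-\|w\|^2.\tag{21}$$
This applies to any maximizer $w^*$ of $\langle y,\cdot\rangle$ over $K$, so $\|w(x)\|\le\|w^*\|$. By monotonicity of projections it also applies to $w'=w(x')$ for $x'>x$. The curve $w(\cdot)$ is therefore covered by $n+1$ balls of radius $\|w^*\|/\sqrt n$ centred on it. Since the curve is independent of the nulls, w.h.p.
$$\sup_x\max_{j\in\mathcal N}|E_j^Tw(x)|\le C\sqrt L\,\|w^*\|.$$
It suffices to show that $\|w^*\|\le C\sqrt{L/n}$.

Let $\kappa<1$. Since $\pi>0$, we may take $w^*=\mathbf X_{\mathcal A}(\mathbf X_{\mathcal A}^T\mathbf X_{\mathcal A})^{-1}\mathbf 1$. By Lemma 1,
$$\|w^*\|^{-1}=\min\{\|\mathbf X_{\mathcal A}\zeta\|:\mathbf 1^T\zeta=1\}\ge a\sqrt n/2 .$$

Let $\kappa>1$. Put $\epsilon_n=C\sqrt{L/n}$ and $w_0=(1-\epsilon_n)v/(a\|v\|^2)$. Then $1-2\epsilon_n\le X_j^Tw_0\le1$ on $\mathcal A$, so $w_0\in K$. Optimality of $w^*$ gives
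$$\sum_j\pi_j(1-X_j^Tw^*)\le2\epsilon_n/a.$$
Every term is nonnegative, so (20) yields $\|\mathbf X_{\mathcal A}^T(w^*-w_0)\|_1\le5k\epsilon_n$.

On the other hand, w.h.p. $\|\mathbf X_{\mathcal A}^Tz\|_1\ge ck\|z\|$ for all $z$. To see this, pair the good columns. Their differences are $\lfloor k/2\rfloor$ independent $N_n(0,2I)$ vectors. For each unit $z$, the sum of their absolute inner products with $z$ is within one percent of its mean, except with probability $2e^{-ck}$. A net of size $e^{O(n)}$ makes the lower bound uniform. Hence $\|w^*-w_0\|\le C\epsilon_n$, as required.

Finally, as $\mu\downarrow0$ the solution converges to some $\zeta$ with $\mathbf X_{\mathcal A}\zeta=y$. If $\kappa<1$, then $\zeta=\pi$, which has $k$ nonzero entries.

If $\kappa>1$, it is enough to know that almost surely $\hat u$ is not in the span of fewer than $n$ good columns. By absolute continuity we may check this for a standard Gaussian matrix. In its singular value decomposition $UDV^T$, the $k\times n$ matrix $V$ can be taken Haar distributed. The event says that the first coordinate vector lies in the span of fewer than $n$ rows of $V$. Each such span is a rotation invariant proper subspace of $\mathbb R^n$, so the event has probability zero. ∎

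*Remark.* If $k=n$, the restricted path ends at $w^*=\mathbf X_{\mathcal A}^{-T}\mathbf 1$. Now $\|w^*\|^{-2}$, the squared distance from zero to the affine hull of the good columns, has the law $(a^2+1/k)\chi^2_1$. Thus $\max_{j\in\mathcal N}|E_j^Tw^*|\to\infty$ in probability, and null variables do enter.

### Proof of Theorem 5

As in Tropp and Gilbert (2007), run FS using only the good columns, with the response $y$ of (20). This run is independent of the nulls, and agrees with the full run until a null wins. Let $r_M$ be its residual after $M$ steps, and put $w_M=r_M/\|r_M\|$.

Suppose first that $\kappa<1$, and let $J$ be the set of good indices not yet entered. We have $\|r_M\|^2=\sum_{j\in J}\pi_jX_j^Tr_M$, while Lemma 1 gives $\|r_M\|\ge\sqrt n\|\pi_J\|/2$. Hence
$$\max_{j\in J}|X_j^Tw_M|\ge\|r_M\|/\|\pi_J\|_1\ge\tfrac12\sqrt{n/k}.$$
For nulls, $|E_j^Tw_M|\le C\sqrt L$. All unselected columns have norm of order $\sqrt n$ after projection. So a good variable wins each of the first $k$ steps.

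Now let $\kappa>1$. Measure time by $x=ML/n$, and put
$$s=\sqrt{2(\kappa-1)},\qquad u_M=\frac{a\|r_M\|}{\sqrt L},\qquad \Psi(u)=\int_u^\infty\frac{2\,dz}{z(z+s)^2}=\frac2{s^2}\Big[\log\frac{u+s}{u}-\frac s{u+s}\Big].$$
We must show that the first null enters at time $x_*+o(1)$, where $x_*=\Psi(\sqrt{2\gamma}-s)$. We consider times up to $x_1=x_*+1$, and ignore integer rounding.

Say that a candidate has *gain* $\zeta\ge0$ if entering it divides the residual sum of squares by $\exp(\zeta^2L/n)$. Let $\zeta_M$ be the gain at step $M+1$ of the restricted run.

**Step 1: first bounds.** For a fixed set of $M$ good columns, the squared distance from $v$ to their span has the law $\chi^2_{n-M}/(1+a^2M)$. There are $e^{O(n)}$ sets to consider, and $\|y-v\|=O(1)$ by (20). A union bound gives $u_M\ge c/\sqrt x$ for $M\ge1$.

By Lemma 3, some unselected good $j$ has $E_j^Tw_M\ge(s-o(1))\sqrt L$. Also $v^Tw_M=\|r_M\|+O(1)$, and after projection $X_j$ has norm at most $(1+o(1))\sqrt n+a\|r_M\|$. Therefore
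$$\zeta_M\ge cu_M\ \text{ always},\qquad \zeta_M\ge u_M+s-o(1)\ \text{ when $u_M$ is bounded}.\tag{22}$$
The first inequality implies $u_{M+1}^{-2}\ge u_M^{-2}+cL/n$. Thus
$$c/\sqrt x\le u_M\le C/\sqrt x.\tag{23}$$

**Step 2: the nulls.** The best null has gain $\sqrt{2\gamma}+o(1)$ at every step. Since $M=o(n)$, this amounts to
$$\max_{j\in\mathcal N}|E_j^Tw_M|=(1+o(1))\sqrt{2\gamma L}\quad\text{uniformly in }M.$$
The lower bound follows by a union bound over $M$.

For the upper bound we use the identity $w_M^Tw_{M'}=\|r_{M'}\|/\|r_M\|$ for $M'\ge M$, which also underlies Fletcher and Rangan (2012). The values $\log\|r_M\|$ lie in an interval of length $O(L)$. So $O(L^2)$ of the vectors $w_M$ approximate all the others to within $L^{-1/2}$. Apply a union bound to these vectors. By another union bound, the approximation errors contribute $O(1)$.

**Step 3: an upper bound on the good gains.** A union bound over all possible orders of entry is too costly, so we discard most of the order. Divide time into blocks of length $\Delta=L^{-1/4}$. Call a sequence of $M_1=x_1n/L$ distinct good indices *sorted* if it increases within each block. The number of sorted sequences is at most
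$$\binom k{M_1}\lceil x_1/\Delta\rceil^{M_1}=\exp\{(s^2/2+o(1))\,x_1n\}.\tag{24}$$

Fix one such sequence, and regress $v$ on its columns in turn. Let $d_i$ be the residual norm after $i$ steps, and let $j$ be the next index. Let $h_i$ be the component of $E_j$ along the residual direction. Let $q_i$ be the squared distance from $E_j$ to the span of $v$ and the first $i$ columns. Given the past, $h_i\sim N(0,1)$ and $q_i\sim\chi^2_{n-i-1}$ are independent, and
$$d_i^2/d_{i+1}^2=1+(ad_i+h_i)^2/q_i .$$
Put $H_i=[n\log(1+h_i^2/q_i)]^{1/2}$. The function $z\mapsto\sqrt{\log(1+z^2)}$ is 1-Lipschitz, so
$$\big[n\log(d_i^2/d_{i+1}^2)\big]^{1/2}\le H_i+ad_i\sqrt{n/q_i}.\tag{25}$$

Since $q_i/(q_i+h_i^2)$ has the $\mathrm{Beta}((n-i-1)/2,1/2)$ law, $\mathbb E\,e^{\lambda H_i^2}$ is bounded for each fixed $\lambda<1/2$. By (24) and Chernoff's bound, w.h.p. every sorted sequence satisfies
$$\sum_iH_i^2\le(s^2+o(1))\,x_1n.\tag{26}$$
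The same union bound gives $q_i\ge cn$ for all $i$. It also gives $q_i\ge(1-\Delta)n$ for all but $L$ values of $i$, since for one sequence this fails with probability at most $n^Le^{-c\Delta^2nL}$.

Apply these facts to the actual FS sequence, sorted within blocks. Sorting does not change the selected sets at the ends of blocks. There $d_i=\|r_i\|+O(1)$, so the two logarithms differ by $O(L^{-1/2})=o(\Delta)$.

Fix a small $x_0>0$, and consider the blocks $B$ between times $x_0$ and $x_1$. Let $u_B$ and $u_B'$ be the values of $u$ at the start and end of $B$. Let $\bar\zeta_B$ be the root mean square of the gains in $B$, so that $\Delta\bar\zeta_B^2=2\log(u_B/u_B')$. Write $\bar\zeta_B=u_B'+s+f_B$. Then $f_B\ge-o(1)$ by (22). By (25) and Minkowski's inequality,
$$s+f_B\le\Big(\frac1{\Delta n}\sum_{i\in B}H_i^2\Big)^{1/2}+(u_B-u_B')+o(1).$$
By (23), $\Delta\sum_B(u_B-u_B')^2\le C\Delta/x_0=o(1)$. So (26) gives $\Delta\sum_B(s+f_B)^2\le s^2x_1+o(1)$. The blocks have total length $x_1-x_0+o(1)$, and therefore
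$$\Delta\sum_B\big[(1+|f_B|/s)^2-1\big]\le x_0+o(1).\tag{27}$$

**Step 4: conclusion.** After time $x_0$, (22) shows that $\Psi(u_M)$ increases by at least $(1-o(1))L/n$ at each step. Over a block it increases by at most
$$\frac{\Delta\bar\zeta_B^2}{(u_B'+s)^2}\le\Delta(1+|f_B|/s)^2 .$$
Up to time $x_0$ it is at most $u_M^{-2}\le Cx_0$, by (23). Since $x_0$ is arbitrary, (27) gives
$$\Psi(u_M)=x+o(1)\qquad\text{uniformly for }x\le x_1 .$$

Fix a small $\epsilon>0$. There is an $\epsilon'>0$ such that $u_M+s\ge\sqrt{2\gamma}+\epsilon'$ before time $x_*-\epsilon$, and $u_M+s\le\sqrt{2\gamma}-\epsilon'$ after time $x_*+\epsilon$. By (22) and Step 2, no null wins before time $x_*-\epsilon$.

If $x_0$ is small enough, (27) shows that some block between $x_*+\epsilon$ and $x_*+2\epsilon$ has $f_B\le\epsilon'/2$. Some step in that block has gain at most $\sqrt{2\gamma}-\epsilon'/2$. By Step 2, a null wins at that step if none has won earlier. ∎

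## References

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *J. Amer. Statist. Assoc.* 101, 119–137.

Candès, E. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51, 4203–4215.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2194–2220.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* 216, 71–85.

Fletcher, A. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.* 60, 1010–1021.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Statist.* 9, 1150–1172.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. *Ann. Statist.* 39, 2410–2447.

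Paul, D., Bair, E., Hastie, T. and Tibshirani, R. (2008). "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.* 36, 1595–1618. arXiv:math/0703858.

Su, W. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika* 105, 517–527.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2133–2150.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 267–288.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Statist.* 7, 1456–1490.

Tropp, J. and Gilbert, A. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 53, 4655–4666.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

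Wauthier, F., Jojic, N. and Jordan, M. (2013). A comparative framework for preconditioned Lasso algorithms. *Advances in Neural Information Processing Systems* 26, 1061–1069.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. B* 67, 301–320.
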